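# Too Much Freedom Kills Sampling: The Sample Complexity of Hard-Balanced $k$-Means

Claude

*Autonomous unpublished manuscript*

## Abstract

Balanced $k$-means asks for a cheapest partition of $n$ points into $k$ clusters whose sizes lie between $l$ and $u$. We study how many points must be read to find nearly optimal centers, with no assumption on the data and no violation of the size bounds. The answer is governed by the number
$$\gamma=\tfrac1n\max\{\,n-(k-1)u,\ \ (k+1)l-n,\ \ u-\lceil k/2\rceil(u-l)\,\}.$$
If $\gamma>0$, then $O(k\gamma^{-2}\varepsilon^{-4})$ uniform samples give a $(1+\varepsilon)$-approximation, for every $n$ and in every dimension. If $\gamma\le0$ and $k\ge3$, then any finite approximation ratio requires reading $\Omega(n)$ points. When only the upper bound $u$ is active, our sample size is optimal up to one factor $\log k$. In particular, for clusters of equal size the sample complexity lies between $\Omega(k^3/(\varepsilon^4\log k))$ and $O(k^3/\varepsilon^4)$.

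## I. Introduction

Clustering a random sample instead of the whole dataset is one of the oldest ways to scale up $k$-means. Inaba, Katoh and Imai [13] showed that $O(1/\varepsilon)$ random points of a cluster locate its centroid well enough. A sample can miss a small remote cluster, however, so multiplicative guarantees have relied on assumptions about the data. For $k$-median, it suffices that all optimal clusters are large [15], [12]. For $k$-means, Carmel and Krauthgamer [8] assume that they are large and well separated. Statistical bounds such as [14] measure the error against the total variance, which may be arbitrarily larger than the optimum.

In many applications balance is a requirement on the output. For given centers, the best balanced assignment is a minimum-cost flow [4]. Approximation schemes [11], [3], [9] and coresets [5], [17] are known for this problem, and the coresets of [17] have size near-linear in $k$. All of these methods read the whole input. Sample-based bounds for prescribed cluster weights [16] have an additive error that depends on the diameter of the data.

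Xu, Chau, Wu, Zhang, Zissimopoulos and Zou [20] asked how much of a dataset is really needed for clustering. Their Random Sampling algorithm draws candidate centers from a uniform sample and enforces hard size bounds by a flow computation. They give no approximation ratio for the balanced version, and every candidate is evaluated on the full dataset. Whether a sample alone can suffice was left unanswered.

A small example shows the difficulty. Put $n/2$ points at $0$ and $n/2$ points at $1$, and ask for two equal clusters. The optimum is zero. A sample is typically uneven, so its best balanced clustering has a center strictly between $0$ and $1$, and the approximation ratio is infinite. Moreover, moving one point from $0$ to $1$ makes the optimum positive. Hence the optimal *value* cannot be approximated without reading $\Omega(n)$ points.

**Our contributions.** We determine for which size bounds the optimal *centers* can nevertheless be approximated from a sample whose size does not depend on $n$.

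- If $\gamma>0$, then $O(k\gamma^{-2}\varepsilon^{-4})$ samples suffice on every dataset, and the running time is independent of $n$ (Theorem 1).
- For $k\ge3$, any finite ratio needs $\Omega(n)$ points if $\gamma\le0$, and $\Omega(\min\{n,\gamma^{-2}\})$ points if $\gamma>0$ (Theorem 2).
- If $\gamma>0$ and only the upper bound is active, which includes equal sizes, then $\Omega(k\gamma^{-2}\varepsilon^{-4}/\log k)$ points are necessary (Theorem 3). A lower bound of $\Omega(k^3\varepsilon^{-4}/\log k)$ holds for all size bounds with $\gamma>0$ (Theorem 4).

For instance, sizes in $(1\pm\alpha)n/k$ give $\gamma=(1-(k-1)\alpha)/k$. With ten clusters, a constant-size sample handles a tolerance of 10%, while a tolerance of 12% forces a linear number of reads. We know of no earlier sublinear algorithm with a worst-case multiplicative guarantee under hard size bounds.

The Warm-up section fixes the model and explains $\gamma$. The Random Sampling section gives the algorithm and its analysis. The lower bounds are proved in the Hardness Results and Extension sections, and the Discussion lists what remains open.

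## II. Warm-up

### A. Balanced $k$-Means and the Gap

The input is a multiset $X$ of $n$ points in $\mathbb R^d$, together with integers $k\ge2$ and $1\le l\le u$ such that $kl\le n\le ku$. Put $a=l/n$, $b=u/n$ and
$$W=\Big\{w\in[a,b]^k:\sum_i w_i=1\Big\}.$$
An *assignment* of a finitely supported distribution $P$ is a function $f(x,i)\ge0$ with $\sum_if(x,i)=P(x)$ whose vector of *loads* $w_i=\sum_xf(x,i)$ lies in $W$. For centers $C=(c_1,\dots,c_k)$, let
$$\operatorname{cost}(P,C)=\min_f\sum_{x,i}f(x,i)\|x-c_i\|^2,\qquad \mathrm{OPT}(P)=\min_C\operatorname{cost}(P,C).$$
If $P$ is uniform on $X$, integrality of flows [1], [20] shows that $n\cdot\operatorname{cost}(P,C)$ is the cost of the best balanced partition of $X$ with centers $C$.

An algorithm knows $n,k,l,u$, reads entries of $X$, possibly adaptively, and outputs centers $C$. It achieves ratio $R$ if $\operatorname{cost}(P,C)\le R\cdot\mathrm{OPT}(P)$. We write $\|C-C'\|^2=\sum_i\|c_i-c_i'\|^2$, $Pg$ for the mean of $g$ under $P$, and $\mathrm{TV}$ for total variation distance. All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

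The total load of $j$ clusters ranges over $[L_j,U_j]$, where
$$U_j=\min\{jb,\ 1-(k-j)a\},\qquad L_j=1-U_{k-j}.$$
Define the *gap*
$$\gamma=\min_{0\le j<k}\,(L_{j+1}-U_j).$$
Thus $\gamma>0$ says that the mass of a union of clusters determines how many clusters it contains.

Since $U_j$ is concave in $j$, the quantity $L_{j+1}-U_j=1-U_j-U_{k-1-j}$ is convex and symmetric. It is therefore smallest at $j=\lfloor(k-1)/2\rfloor$, and expanding the two minima there gives the formula in the abstract. If $\gamma>0$, then
$$L_{j+s}-U_j\ge s\gamma\qquad(s\ge1).\tag{1}$$
In particular $\gamma\le1/k$, and every load is at least $\gamma$. Equal sizes give $\gamma=1/k$.

### B. Erasures and Duality

We add a *blank* point $*$, with the convention $\|*-c\|=0$ for every $c$. A blank occupies capacity and costs nothing. A distribution $Q$ on $\mathbb R^d\cup\{*\}$ is an *erasure* of a distribution $P$ on $\mathbb R^d$ if $Q(x)\le P(x)$ for all $x\in\mathbb R^d$. Its *size* is $Q(*)=\mathrm{TV}(P,Q)$. This is a capacitated form of trimming [10].

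For $\Lambda>0$, let $d_\Lambda(x,c)=\min\{\|x-c\|^2,\Lambda\}$, and define $\operatorname{cost}_\Lambda$ with $d_\Lambda$ in place of the squared distance.

**Fact 1.** $\operatorname{cost}_\Lambda(P,C)$ is the minimum of $\operatorname{cost}(Q,C)+\Lambda Q(*)$ over all erasures $Q$ of $P$.

For one inequality, erase the flow on the edges that cost more than $\Lambda$. For the other, put the erased mass back in the places of the blanks.

**Fact 2.** Let $F_{C,\varphi}(x)=\min_i(d_\Lambda(x,c_i)+\varphi_i)$. Then
$$\operatorname{cost}_\Lambda(P,C)=\max_{\varphi\in\mathbb R^k}\Big(PF_{C,\varphi}-\max_{w\in W}\langle\varphi,w\rangle\Big).$$
Some maximizer satisfies $\varphi\in[0,\Lambda]^k$ and $0\le F_{C,\varphi}\le\Lambda$. For a maximizer $\varphi$, an optimal assignment sends each $x$ only to indices attaining $F_{C,\varphi}(x)$.

This is linear programming duality with complementary slackness. To obtain the range, shift $\varphi$ so that its minimum is $0$ and then cap it at $\Lambda$. Neither step lowers the objective.

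We also use the Centroid Lemma: the cost of serving a cluster of mass $w$ from $c$ exceeds the cost of serving it from its centroid $\bar c$ by $w\|c-\bar c\|^2$. It has the following well-known consequence.

**Fact 3** ([13]). Every weighted cluster contains a multiset of $t$ points whose centroid serves the cluster at no more than $1+1/t$ times the optimal cost.

## III. Random Sampling

Throughout this section $\gamma>0$. We begin with two deterministic lemmas. The first shows that cheap solutions of two overlapping instances can be matched center by center.

**Lemma 1.** Let $Q,Q'$ be distributions on $\mathbb R^d\cup\{*\}$ with $\sum_{x\in\mathbb R^d}\min\{Q(x),Q'(x)\}\ge1-\gamma/2$. For any $C,C'$, the centers of $C'$ can be reordered so that
$$\|C-C'\|^2\le\frac4\gamma\big(\operatorname{cost}(Q,C)+\operatorname{cost}(Q',C')\big).$$

*Proof.* Let $f,f'$ be optimal assignments. Summing over the common support in $\mathbb R^d$, put
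$$A_{ij}=\sum_x\min\{Q(x),Q'(x)\}\,\frac{f(x,i)}{Q(x)}\,\frac{f'(x,j)}{Q'(x)}.$$
Since $\|c_i-c_j'\|^2\le2\|x-c_i\|^2+2\|x-c_j'\|^2$, we have
$$\sum_{i,j}A_{ij}\|c_i-c'_j\|^2\le2\operatorname{cost}(Q,C)+2\operatorname{cost}(Q',C').\tag{2}$$
The entries of $A$ sum to at least $1-\gamma/2$. Any $p$ rows sum to at most $U_p$, and so do any $p$ columns.

Build a network with capacity $\gamma/2$ from a source to each row, $A_{ij}$ from row $i$ to column $j$, and $\gamma/2$ from each column to a sink. Consider a cut containing $p$ source edges and $q$ sink edges, and let $s=k-p-q$. If $s\ge1$, then by (1) the middle edges of the cut have capacity at least
$$1-\gamma/2-U_p-U_q=L_{p+s}-U_p-\gamma/2\ge s\gamma/2.$$
So every cut has capacity at least $k\gamma/2$. A maximum flow therefore yields a doubly stochastic matrix that is entrywise at most $2A/\gamma$. This matrix is an average of permutation matrices, and by (2) one of them gives the required order. ∎

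A tiny change of the distribution can change the cost arbitrarily. The next lemma shows that it has little effect on the *comparison* between two nearby solutions.

**Lemma 2.** Let $Q,Q'$ be distributions on $\mathbb R^d\cup\{*\}$. Suppose that $\mathrm{TV}(Q,Q')\le\tau$, that $\|C-C'\|\le\Delta$, and that $\operatorname{cost}(Q,C)$ and $\operatorname{cost}(Q',C')$ are at most $M$. Then
$$\operatorname{cost}(Q,C')-\operatorname{cost}(Q,C)\le\operatorname{cost}(Q',C')-\operatorname{cost}(Q',C)+2\tau\Delta^2+4\Delta\sqrt{\tau M}.$$

*Proof.* View optimal assignments $f$ for $(Q,C)$ and $f'$ for $(Q',C')$ as flows from the points, through the indices $1,\dots,k$, to a sink. The difference $f-f'$ has supply $Q(x)-Q'(x)$ at each point $x$ and is conserved at all other nodes. By flow decomposition [1], it is a sum of simple paths and cycles that agree with its sign on every edge. The paths have total value at most $\tau$. Let $h$ be their sum.

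On every edge, both $f'+h$ and $f-h$ lie between $f$ and $f'$. Hence they are assignments of $Q$ and of $Q'$, respectively. Use the first with $C'$ and the second with $C$. It remains to bound
$$\sum_{x,i}h(x,i)\big(\|x-c_i'\|^2-\|x-c_i\|^2\big).\tag{3}$$
A simple path enters and leaves node $i$ at most once. So the positive and negative parts of $h$ satisfy $\sum_xh^\pm(x,i)\le\tau$ for every $i$. Also $h^+\le f$ and $h^-\le f'$. Put $\Delta_i=\|c_i-c_i'\|$. By Cauchy–Schwarz, the contribution of $h^+$ to (3) is at most
$$\sum_{x,i}h^+(x,i)\big(\Delta_i^2+2\Delta_i\|x-c_i\|\big)\le\tau\Delta^2+2\sqrt{\tau\Delta^2}\sqrt M.$$
The contribution of $h^-$ obeys the same bound, with $f'$ and $C'$ in place of $f$ and $C$. ∎

We next control the sampling error inside the clusters. Fix labels $j_1,\dots,j_m\in\{1,\dots,k\}$. Let $x_1,\dots,x_m$ be independent, finitely supported random points, not necessarily identically distributed. Let $\hat P$ be the empirical distribution of the pairs $z_t=(x_t,j_t)$, and let $\bar P=\mathbb E\hat P$. Costs of $\hat P$ and $\bar P$ refer to their first coordinate.

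Given $C^*$ and $\Delta,\Lambda,M>0$, let $\mathcal G$ consist of the functions
$$g(x,j)=F_{C,\varphi}(x)-\beta_j,\qquad\|C-C^*\|\le\Delta,\quad\varphi,\beta\in[0,\Lambda]^k,$$
and put
$$Z=\sup_{g\in\mathcal G}\frac{\big|(\hat P-\bar P)g\big|+\big|(\hat P-\bar P)|g|\big|}{M+\bar P|g|}.$$
Concentration of dual functions after subtracting a constant on each cluster is used for coresets in [17]. Linearizing in the displacement $C-C^*$ appears in [8], and the peeling argument below is standard [2]. We handle $\varphi$ and $\beta$ by a comparison with Brownian motion, which avoids logarithmic losses.

**Lemma 3.** Let $0<\eta\le1$. If $\Delta^2\le\Lambda$, $\Delta\sqrt{k\Lambda/m}\le\eta M$ and $k^2\Lambda/m\le\eta^2M$, then $\mathbb EZ=O(\eta)$.

*Proof.* For $\rho\ge M$, let $\mathcal G_\rho=\{g\in\mathcal G:\bar P|g|\le\rho\}$. Let $Z_\rho$ be the supremum of the numerator of $Z$ over $\mathcal G_\rho$, or $0$ if this class is empty. Condition on the sample and put $\hat\rho=\rho+Z_\rho$, so that $\hat P|g|\le\hat\rho$ on $\mathcal G_\rho$.

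Write $v_i=c_i-c_i^*$ and
$$\ell_{ti}(v)=\mathbf 1\big[\|x_t-c_i^*\|\le2\sqrt\Lambda\big]\,\big(\|v\|^2-2\langle x_t-c_i^*,v\rangle\big).$$
When the indicator vanishes, $d_\Lambda(x_t,c_i)=\Lambda$ for every admissible $c_i$. Hence any $g,g'\in\mathcal G_\rho$ satisfy $|g(z_t)-g'(z_t)|\le A_t+B$, where
$$A_t=\max_i|\ell_{ti}(v_i)-\ell_{ti}(v_i')|,\qquad B=\|\varphi-\varphi'\|_1+\|\beta-\beta'\|_1.$$
The difference is thus at most $2A_t$ or at most $2B$. Its square is at most $4A_t^2+2B(|g(z_t)|+|g'(z_t)|)$. Let $\psi$ be the identity or the absolute value. Summing over $t$ gives
$$\sum_t\big(\psi(g(z_t))-\psi(g'(z_t))\big)^2\le4\sum_{t,i}\big(\ell_{ti}(v_i)-\ell_{ti}(v_i')\big)^2+4m\hat\rho B.$$
Let $\xi_t,\xi_{ti}$ be standard Gaussians and $\mathsf B_i,\mathsf B_i'$ standard Brownian motions, all independent. The left side is the variance of an increment of the process $\sum_t\xi_t\psi(g(z_t))$. The right side is the variance of the corresponding increment of
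$$Y=2\sum_{t,i}\xi_{ti}\ell_{ti}(v_i)+2\sqrt{m\hat\rho}\,\sum_i\big(\mathsf B_i(\varphi_i)+\mathsf B_i'(\beta_i)\big).$$
The Sudakov–Fernique inequality [19] states that, of two centered Gaussian processes, the one with smaller increment variances has the smaller expected supremum. Using Cauchy–Schwarz for the first sum in $Y$, and $\mathbb E\sup_{[0,\Lambda]}\mathsf B_i\le\sqrt\Lambda$ for the second, we obtain
$$\mathbb E_\xi\sup_{\mathcal G_\rho}\sum_t\xi_t\psi(g(z_t))\le2\Delta^2\sqrt{km}+8\Delta\sqrt{km\Lambda}+4k\sqrt{m\hat\rho\Lambda}\le m\eta\big(10M+4\sqrt{M\hat\rho}\big).$$

By Gaussian symmetrization, $\mathbb E\sup\pm(\hat P-\bar P)\psi(g)$ is at most $\sqrt{2\pi}/m$ times the expectation of the left side, for either sign. To bound the supremum of the absolute value, add the bounds for the two signs and the expected absolute deviation of one fixed function. The last term is at most $\sqrt{2\Lambda\rho/m}=O(\eta\sqrt{M\rho})$, because $|g|\le2\Lambda$. Jensen's inequality now gives
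$$\mathbb EZ_\rho=O\Big(\eta\sqrt{M(\rho+\mathbb EZ_\rho)}\Big),$$
and hence $\mathbb EZ_\rho=O(\eta\sqrt{M\rho})$. Finally,
$$Z\le\sum_{s\ge0}\frac{Z_{2^sM}}{2^{s-1}M},$$
and the expectations of these terms are $O(\eta2^{-s/2})$. ∎

Put $r(x,j)=\|x-c_j^*\|$.

**Lemma 4.** Suppose that $Z\le1/34$, $\hat Pr^2\le M$ and $\bar Pr^2\le M$. If $\|C-C^*\|\le\Delta$ and $\operatorname{cost}_\Lambda(\hat P,C)\le3M$, then
$$|\operatorname{cost}_\Lambda(\hat P,C)-\operatorname{cost}_\Lambda(\bar P,C)|\le34ZM.$$

*Proof.* Let $R$ be whichever of $\hat P,\bar P$ has the larger cost, call this cost $S$, and let $R'$ be the other distribution. Take a maximizer $\varphi$ for $(R,C)$ as in Fact 2, and write $F=F_{C,\varphi}$. Let $e(x)$ be the least value of $d_\Lambda(x,c_i)$ among the indices attaining $F(x)$. Fact 2 gives $Re\le S$.

From $d_\Lambda(x',c)\le2\|x-x'\|^2+2d_\Lambda(x,c)$ we get $F(x')-F(x)\le2\|x-x'\|^2+e(x)$. So two points with the same label $j$ satisfy
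$$|F(x)-F(x')|\le4r(x,j)^2+4r(x',j)^2+e(x)+e(x').$$
Let $\beta_j$ be the conditional mean of $F$ under $R$ given label $j$, with $\beta_j=0$ for unused labels. Then $g=F-\beta_j$ belongs to $\mathcal G$, and Jensen's inequality gives $R|g|\le8M+2S$.

Since $Z\le1/2$, we also have $\bar P|g|\le2\hat P|g|+M$. Thus $M+\bar P|g|\le18M+4S$ for either choice of $R$. The two distributions give the same mass to each label, so Fact 2 yields
$$S-\operatorname{cost}_\Lambda(R',C)\le(R-R')F=(R-R')g\le Z(18M+4S).$$
The smaller cost is at most $3M$ and $Z\le1/34$. Therefore $S\le4M$, and the claim follows. ∎

Our algorithm keeps the outline of [20]: sample, enumerate, and solve a flow problem for each candidate. The flow now runs on the sample alone, and it may erase a small part of that sample. Below, $c_0>0$ is a sufficiently small absolute constant.

> **Algorithm 1: Random Sampling with erasures**
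>
> **Input:** $X,k,l,u$ with $\gamma>0$, and $\varepsilon\in(0,1]$. **Output:** $k$ centers.
>
> 1. Set $\eta=c_0\varepsilon$, $\tau=\gamma\eta^2$ and $m=\lceil10^4k/\tau^2\rceil$.
> 2. Draw $m$ independent uniform points of $X$. Let $\hat P$ be their empirical distribution.
> 3. For every $k$-tuple $C$ of centroids of multisets of $\lceil1/\eta\rceil$ sampled points, minimize $\operatorname{cost}(Q,C)$ over the erasures $Q$ of $\hat P$ of size at most $\tau$.
> 4. Return the tuple $\hat C$ with the smallest value.

Step 3 is a minimum-cost flow of value $1$. The source feeds each sampled point $x$ with capacity $\hat P(x)$ and the blank with capacity $\tau$, and each center sends between $a$ and $b$ to the sink.

**Theorem 1.** Let $\gamma>0$. For every dataset $X\subset\mathbb R^d$, Algorithm 1 achieves ratio $1+\varepsilon$ with probability at least $9/10$. It reads $O(k\gamma^{-2}\varepsilon^{-4})$ points and uses $d\cdot2^{O((k/\varepsilon)\log(1/(\gamma\varepsilon)))}$ arithmetic operations.

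*Proof.* The resource bounds are immediate from $k\le1/\gamma$.

Let $P$ be uniform on $X$. Fix an optimal balanced partition, with centers $C^*$ and loads $w^*$, and put $M=100\,\mathrm{OPT}(P)$. Label each draw by its optimal cluster. Let $\hat w_j$ be the fraction of draws with label $j$, and let $\bar P$ be the expectation of $\hat P$ conditional on the labels.

We have $\mathbb E\|\hat w-w^*\|_1\le\sqrt{k/m}$ and $\mathbb E\hat Pr^2=\mathbb E\bar Pr^2=\mathrm{OPT}(P)$. By Markov's inequality, with probability at least $0.97$,
$$\mathrm{TV}(P,\bar P)\le\tfrac12\|\hat w-w^*\|_1\le\tau,\qquad\hat Pr^2\le M,\qquad\bar Pr^2\le M.\tag{4}$$

*The output is near $C^*$.* Assume (4). Erase from each label $j$ its excess $(\hat w_j-w_j^*)^+$, and use the blanks to fill the other loads up to $w^*$. This gives an erasure $Q^*$ of size at most $\tau$ with $\operatorname{cost}(Q^*,C^*)\le M$.

Let $Q$ be the erasure that the algorithm selects for $\hat C$. By Fact 3, $\operatorname{cost}(Q,\hat C)$ is within a factor $1+\eta$ of the minimum over all centers and all erasures of size at most $\tau$. Hence
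$$\operatorname{cost}(Q,\hat C)\le2M,\qquad\operatorname{cost}(Q,\hat C)-\operatorname{cost}(Q,C^*)\le\eta M.\tag{5}$$
The erasures $Q$ and $Q^*$ share mass at least $1-2\tau\ge1-\gamma/2$ in $\mathbb R^d$. By Lemma 1, after reordering,
$$\|\hat C-C^*\|^2\le\Delta^2:=12M/\gamma.$$
This finishes the proof if $M=0$. Otherwise put $\Lambda=M/\tau$.

*Truncated costs are estimated well.* The hypotheses of Lemma 3 hold, because
$$\Delta^2=12\eta^2\Lambda,\qquad\Delta\sqrt{k\Lambda/m}\le\frac{\sqrt{12}}{100}\,\eta M,\qquad\frac{k^2\Lambda}m\le k\tau M\le\eta^2M.$$
Apply Lemma 3 conditionally on the labels. With probability at least $0.99$ we have $Z=O(\eta)$, and so $Z\le1/34$ when $c_0$ is small. Assume this event together with (4).

For $C\in\{\hat C,C^*\}$, Fact 1 gives $\operatorname{cost}_\Lambda(\hat P,C)\le2M+\Lambda\tau=3M$. Lemma 4 then gives
$$|\operatorname{cost}_\Lambda(\hat P,C)-\operatorname{cost}_\Lambda(\bar P,C)|=O(\eta M),\qquad\operatorname{cost}_\Lambda(\bar P,C)\le4M.\tag{6}$$

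*Two exchanges.* For total variation $O(\tau)$ and costs $O(M)$, the error term of Lemma 2 is $O(\tau\Delta^2+\Delta\sqrt{\tau M})=O(\eta M)$.

Let $Q_1$ be an erasure of $\hat P$ attaining $\operatorname{cost}_\Lambda(\hat P,C^*)$ in Fact 1. Its size is at most $3\tau$, so $\mathrm{TV}(Q_1,Q)\le4\tau$. Apply Fact 1, then Lemma 2 to $(Q_1,C^*)$ and $(Q,\hat C)$, and then (5):
$$\begin{aligned}\operatorname{cost}_\Lambda(\hat P,\hat C)-\operatorname{cost}_\Lambda(\hat P,C^*)&\le\operatorname{cost}(Q_1,\hat C)-\operatorname{cost}(Q_1,C^*)\\&\le\operatorname{cost}(Q,\hat C)-\operatorname{cost}(Q,C^*)+O(\eta M)\le O(\eta M).\end{aligned}\tag{7}$$

Let $Q_2$ be an erasure of $\bar P$ attaining $\operatorname{cost}_\Lambda(\bar P,\hat C)$. Its size is at most $4\tau$, so $\mathrm{TV}(P,Q_2)\le5\tau$. Apply Lemma 2 to $(P,C^*)$ and $(Q_2,\hat C)$, and then Fact 1:
$$\begin{aligned}\operatorname{cost}(P,\hat C)-\mathrm{OPT}(P)&\le\operatorname{cost}(Q_2,\hat C)-\operatorname{cost}(Q_2,C^*)+O(\eta M)\\&\le\operatorname{cost}_\Lambda(\bar P,\hat C)-\operatorname{cost}_\Lambda(\bar P,C^*)+O(\eta M).\end{aligned}$$
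By (6) and (7) this is at most $O(\eta M)$, which is at most $\varepsilon\,\mathrm{OPT}(P)$ for small $c_0$. ∎

## IV. Hardness Results

In each construction we store the dataset in uniformly random order. An algorithm that reads $m$ distinct entries then sees $m$ draws without replacement, however it chooses them.

### A. Effect of $\gamma$

**Theorem 2.** Let $k\ge3$ and $1\le R<\infty$. An algorithm that achieves ratio $R$ with probability at least $2/3$ on every dataset on the line must read $\Omega(n)$ points if $\gamma\le0$, and $\Omega(\min\{n,\gamma^{-2}\})$ points if $\gamma>0$.

*Proof.* Let $j=\lfloor(k-1)/2\rfloor$, so that $L_{j+1}-U_j=\gamma$. Clusters are nonempty, so a solution of cost zero has all its centers on data points.

Suppose $\gamma\le0$. Choose feasible cluster sizes whose first $j$ entries sum to $nU_j$. Form $X_0$ by placing these $j$ clusters at $-D$ and the others at $1,\dots,k-j$. Its optimum is zero, and every zero-cost solution has at most $j$ centers at $-D$.

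Form $X_1$ by moving one point from $1$ to $-D$. On $X_1$, each of those solutions costs at least $D^2/n$. On the other hand $L_{j+1}\le U_j+1/n\le U_{j+1}$, so $j+1$ clusters can hold exactly the points at $-D$. The optimum of $X_1$ is therefore at most $k^2$. For $D^2>Rnk^2$, no output is valid for both datasets. The algorithm reads the moved point with probability at most $m/n$, so $m\ge n/3$.

Suppose $\gamma>0$. Let $X_0$ and $X_1$ have $nU_j$ and $nL_{j+1}$ points at $0$, respectively, and all other points at $1$. Both optima are zero. Since the intervals $[L_i,U_i]$ are disjoint, a valid output has exactly $j$ centers at $0$ for $X_0$ and exactly $j+1$ for $X_1$.

Note that $1/4\le j/k\le U_j<L_{j+1}\le(j+1)/k\le2/3$. During the first $n/8$ reads, the conditional probabilities of seeing $0$ in the two datasets lie in $[1/8,16/21]$ and differ by at most $8\gamma/7$. By the chain rule, $m\le n/8$ reads have Kullback–Leibler divergence $O(m\gamma^2)$. Pinsker's inequality then gives $m=\Omega(\gamma^{-2})$. ∎

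### B. Effect of $k$ and $\varepsilon$

We now assume $l\le n-(k-1)u$, so that the lower bound on the sizes follows from the upper bound. Then $\gamma=1-(k-1)b>0$ and $\gamma\le1/k\le b\le1/(k-1)$. Equal sizes are the case $\gamma=b$.

The hard instance has a small core with two almost equally good clusterings. Remote sites send a little surplus mass into the core, and the direction of that flow breaks the tie. The direction depends on the $\ell_1$ distance between the masses of the sites and the uniform vector, which is hard to estimate.

Let $k\ge5$, let $\rho>0$ be smaller than a suitable absolute constant, and let $\theta^*\in[0,1]$. Put
$$D=1/\rho,\qquad\tau=\gamma\rho^2,\qquad\kappa=1+\gamma/b,\qquad h=\sqrt{1-2\rho(3-\theta^*)/\kappa}.$$
Take orthonormal vectors $e,e'$, and unit vectors $e_1,\dots,e_{k-3}$ orthogonal to both with $\|e_i-e_j\|^2\ge3/2$ for $i\ne j$. Random sign vectors show that dimension $O(\log k)$ suffices.

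Let $G$ be the measure with mass $b-\gamma$ at the origin and mass $\gamma/2$ at each of the four corners $\pm he\pm e'$. For $\delta\in[-b,b]^{k-3}$ with $\sum_i\delta_i=0$, the distribution $P_\delta$ consists of

- the *core* $\big(1-\frac{\tau}{b+\gamma}\big)G$;
- mass $b+\tau$ at $s=3De$;
- mass $b+\delta_i$ at $x_i=2D(e+e_i)$, for $1\le i\le k-3$.

Write $N=\sum_i\delta_i^+=\sum_i\delta_i^-$ and $\theta=N/\tau$. For centers $C$, let $\xi(C)$ be the larger of the $e$-coordinates of the two centers nearest to the origin.

**Lemma 5.** Suppose that $\theta\le1$ and that $\operatorname{cost}(P_\delta,C)\le\mathrm{OPT}(P_\delta)+\sigma\gamma$ with $\sigma\le1$. Then
$$(\theta-\theta^*)\,\xi(C)-\min\{0,\theta-\theta^*\}\le O(\rho+\sigma/\rho).$$

*Proof.* We have $\|s\|^2=9D^2$, $\|x_i\|^2=8D^2$, $\|s-x_i\|^2=5D^2$ and $\|x_i-x_j\|^2\ge6D^2$. Let $V=2\gamma(1+h^2)$ be the second moment of $G$, and put
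$$B=V+D^2\big(9(\tau-N)+8N+5N\big)=O(\gamma).$$

*Upper bound on the optimum.* Place centers at $s$, at every $x_i$, at $c_1=v$ and at $c_2=-(\gamma/b)v$, where $v\in\{e',he\}$. Assigning the two corners with midpoint $v$ to $c_1$ and the rest of $G$ to $c_2$ costs $V-\gamma\kappa\|v\|^2$. Split the core in this way.

Send mass $\delta_i^-$ from $s$ to the center $x_i$. Send the remaining surplus $\tau-N$ of $s$, and every surplus $\delta_i^+$, to $c_1$. If $c_1$ overflows, move at most $\tau$ of the core to $c_2$, at cost $O(\tau)$. The total cost is at most
$$B-\gamma\kappa\|v\|^2-2\gamma\rho(3-\theta)\langle v,e\rangle+O(\gamma\rho^2).$$
By the definition of $h$, the two choices of $v$ give
$$\mathrm{OPT}(P_\delta)\le B-\gamma\kappa+2\gamma\rho\min\{0,\theta-\theta^*\}+O(\gamma\rho^2).\tag{8}$$

*A dual solution for $C$.* Both $C$ and the solutions above cost $O(\gamma)$. By Lemma 1, $C$ consists of two centers $c_1,c_2$ within $O(1)$ of the origin, and one center $c_y$ within $O(1)$ of each site $y\in\{s,x_1,\dots,x_{k-3}\}$. For any nonnegative prices $\pi_c$ on the centers, weak duality gives
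$$\operatorname{cost}(P_\delta,C)\ge\sum_yP_\delta(y)\min_c\big(\|y-c\|^2+\pi_c\big)-b\sum_c\pi_c.\tag{9}$$
Let $\Gamma$ be the least cost of assigning $G$ to $c_1,c_2$ with loads at most $b$, and let $\pi_1,\pi_2$ be optimal prices for that problem. Since $b+\gamma\le2b$, we may take the smaller price to be $0$ and then the larger to be $O(1)$. Put $H(y)=\min_{j=1,2}(\|y-c_j\|^2+\pi_j)$. Price the other centers by
$$\pi_{c_s}=H(s)-\|s-c_s\|^2,\qquad\pi_{c_{x_i}}=\begin{cases}H(x_i)-\|x_i-c_{x_i}\|^2,&\delta_i\ge0,\\H(s)-\|s-c_{x_i}\|^2,&\delta_i<0.\end{cases}$$
Up to $O(D)$, these three prices are $9D^2$, $8D^2$ and $4D^2$, so they are nonnegative. The values of $(\|y-c\|^2+\pi_c)/D^2$ are as follows, up to $O(\rho)$.

| point $y$ | $c_1,c_2$ | $c_s$ | $c_{x_j}$ with $\delta_j\ge0$ | $c_{x_j}$ with $\delta_j<0$ |
|---|---|---|---|---|
| core | 0 | 18 | 16 | 12 |
| $s$ | 9 | 9 | 13 | 9 |
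| $x_i$ with $\delta_i\ge0$ | 8 | 14 | 8 if $j=i$, else $\ge14$ | $\ge10$ |
| $x_i$ with $\delta_i<0$ | 8 | 14 | $\ge14$ | 4 if $j=i$, else $\ge10$ |

By the choice of prices, the ties for the minimum are exact when the better of $c_1,c_2$ is used. So the minimum in (9) equals $H(y)$ in the first three rows, and it is attained at $c_{x_i}$ in the last.

In (9), the site $s$ and its center contribute at least $\tau H(s)$. A site with $\delta_i\ge0$ and its center contribute at least $\delta_iH(x_i)$. A site with $\delta_i<0$ and its center contribute
$$-\delta_i^-H(s)+\delta_i^-\|s-c_{x_i}\|^2+(b-\delta_i^-)\|x_i-c_{x_i}\|^2\ \ge\ -\delta_i^-H(s)+5D^2\delta_i^-(1-\delta_i^-/b),$$
by the Centroid Lemma. The core and $c_1,c_2$ contribute $\Gamma-O(\tau)$. Since $D^2\tau^2/b\le\gamma\rho^2$, we obtain
$$\operatorname{cost}(P_\delta,C)\ge\Gamma+(\tau-N)H(s)+\sum_i\delta_i^+H(x_i)+5ND^2-O(\gamma\rho^2).\tag{10}$$

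*The core.* In an assignment attaining $\Gamma$, the loads $w_1,w_2$ lie in $[\gamma,b]$ and sum to $b+\gamma$. Hence $1/w_1+1/w_2\le\kappa/\gamma$. The two clusters have first moments $\pm\mu$, where $\mu$ is a combination of $he+e'$ and $he-e'$ with coefficients in $[-\gamma/2,\gamma/2]$. Thus $\mu=\gamma(phe+qe')$ with $|p|+|q|\le1$.

Let $r$ be the larger of the distances from $c_1,c_2$ to the centroids of their clusters, and write $\xi=\xi(C)$. The Centroid Lemma gives
$$\Gamma\ge V-\gamma\kappa(p^2h^2+q^2)+\gamma r^2.$$
The centroids lie in the span of $e,e'$ and have $e$-coordinate at most $|p|$. Therefore
$$\xi\le|p|+r,\qquad H(s)\ge9D^2-6D\xi,\qquad H(x_i)\ge8D^2-4D(\xi+r).$$
Substituting into (10),
$$\operatorname{cost}(P_\delta,C)\ge B-\gamma\big[\kappa(p^2h^2+q^2)+2\rho(3-\theta)\xi\big]+\gamma(r^2-4\rho r)-O(\gamma\rho^2).$$
The definition of $h$ and the bound $|q|\le1-|p|$ give
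$$\kappa(p^2h^2+q^2)+2\rho(3-\theta^*)\xi\le\kappa-2\big(\kappa-\rho(3-\theta^*)\big)|p|(1-|p|)+6\rho r\le\kappa+6\rho r.$$
Since $r^2-10\rho r\ge-25\rho^2$, it follows that
$$\operatorname{cost}(P_\delta,C)\ge B-\gamma\kappa+2\gamma\rho(\theta-\theta^*)\xi-O(\gamma\rho^2).$$
Compare this with (8) and divide by $2\gamma\rho$. ∎

Good centers therefore reveal on which side of $\theta^*$ the value $\theta$ lies. Deciding this is a tolerant uniformity test, whose hardness is known [18], [7] and rests on moment matching (see also [6]). We prove the form that we need.

**Lemma 6.** There are absolute constants $c,\zeta>0$ with the following property. If $\tau\le c/k$, then there are $\theta^*\in[0,1]$ and two distributions of the vector $\delta$ such that:

1. with probability at least $0.99$, we have $\theta\le\theta^*-\zeta$ under the first, and $\theta^*+\zeta\le\theta\le1$ under the second;
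2. for $m\le ck/(\tau^2\log k)$, the two resulting laws of $m$ independent draws from $P_\delta$ are within total variation $0.1$.

*Proof.* Form $K=\lfloor(k-3)/2\rfloor$ pairs of sites and set $\delta_{2i-1}=-\delta_{2i}=b\alpha_i$. An unpaired site has perturbation $0$. Note that $Kb=\Theta(1)$ and $\theta=(b/\tau)\sum_i|\alpha_i|$.

If $k$ is below any fixed absolute constant, compare $\alpha=0$ with $\alpha=(\tau/b,0,\dots,0)$ and take $\theta^*=1/2$. The divergence per draw is at most $2\tau^2/b$, which suffices. So assume that $k$ is large, and let $T=\lceil\log_2k\rceil$.

Expand
$$(\sin Tt/\sin t)^4=\sum_\nu a_\nu\cos\nu t,$$
where $\nu$ is even, $|\nu|<4T$, $a_\nu=a_{-\nu}\ge0$, $\sum_\nu a_\nu=T^4$ and $a_0=(2T^3+T)/3$. Dividing by $\pi a_0$ gives the Jackson kernel $J$, a probability density on $[-\pi/2,\pi/2]$ with $J(t)=O(\min\{T,T^{-3}t^{-4}\})$. Put $J_\pm(t)=J(t)(1\pm\cos8Tt)$. The function
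$$J(t)\cos8Tt=\frac1{\pi a_0}\sum_\nu a_\nu\cos(8T+\nu)t$$
has only even frequencies, all strictly between $4T$ and $12T$. Hence $J_+$ and $J_-$ are probability densities under which $\sin t$ has the same moments up to order $4T$.

The bound on $J$ gives $\mathbb E_\pm\sin^2t\le(A/T)^2$ for an absolute constant $A$. For even $\nu$ we have $\int_{-\pi/2}^{\pi/2}|\sin t|\cos\nu t\,dt=-2/(\nu^2-1)$. Therefore
$$\mathbb E_-|\sin t|-\mathbb E_+|\sin t|\ge\frac{4T^4}{\pi a_0(12T)^2}=\Omega(1/T).$$

Set $\alpha_i=\lambda\sin t_i$, where $\lambda=\tau T/(2AKb)\le1$. The $t_i$ are independent, with density $J_+$ for the first distribution and $J_-$ for the second. In both cases $\theta$ has mean at most $1/2$ and variance at most $1/(4K)$. The two means differ by at least an absolute constant $4\zeta$. Let $\theta^*$ be their midpoint. Chebyshev's inequality proves item 1.

For item 2, reveal for each draw its pair, or the point itself if it lies in no pair. This information has the same law in both cases. Given that $n_i$ draws fall in pair $i$, their sides form a vector $\omega\in\{\pm1\}^{n_i}$. These vectors are independent across pairs, and $\omega$ has density
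$$\sum_{S\subseteq\{1,\dots,n_i\}}\mathbb E\big[\alpha_i^{|S|}\big]\prod_{j\in S}\omega_j$$
with respect to the uniform law. By Parseval's identity and the matching moments, the total variation for pair $i$ is at most
$$\Big(\sum_{j>4T}\binom{n_i}j\lambda^{2j}\Big)^{1/2}.$$
Moreover $\mathbb E\binom{n_i}j=\binom mj(2b)^j\le(6bm/j)^j$. If $m\le T/(3b\lambda^2)=\Theta(k/(\tau^2\log k))$, then the sum has expectation at most $2^{-4T}$. The total variation over all pairs is thus at most $K2^{-2T}\le1/k$. ∎

**Theorem 3.** There are an absolute constant $\varepsilon_0>0$ and a polynomial $n_0$ such that the following holds. Let $k\ge5$, $l\le n-(k-1)u$, $\varepsilon\le\varepsilon_0$ and $n\ge n_0(1/(\gamma\varepsilon))$. An algorithm that achieves ratio $1+\varepsilon$ with probability at least $2/3$ on every dataset must read
$$\Omega\Big(\frac k{\gamma^2\varepsilon^4\log k}\Big)$$
points, even in dimension $O(\log k)$.

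*Proof.* Put $\rho=A_1\varepsilon$ for a large absolute constant $A_1$, and take $\varepsilon_0$ small in terms of $A_1$. Suppose that the algorithm reads $m\le ck/(\tau^2\log k)$ points. Draw $\delta$ from one of the two distributions of Lemma 6. Obtain $X$ by rounding the masses of $P_\delta$ to multiples of $1/n$, which moves mass $O(k/n)$. The reads are then within total variation $O((m^2+km)/n)\le0.01$ of independent draws from $P_\delta$.

Assume $\theta\le1$. All points have norm $O(D)$ and all loads are at least $\gamma$. So optimal centers for $P_\delta$, and all centers of ratio at most $2$ for $X$, have norm $O(D/\sqrt\gamma)$. Rounding changes their costs by $O(kD^2/(\gamma n))\le\varepsilon\gamma$. Since $\mathrm{OPT}(P_\delta)=O(\gamma)$, a successful output $C$ satisfies the hypothesis of Lemma 5 with $\sigma=O(\varepsilon)$.

The right side in Lemma 5 is then $O(A_1\varepsilon+1/A_1)<\zeta/2$. Hence $\xi(C)>1/2$ if $\theta\le\theta^*-\zeta$, and $\xi(C)<1/2$ if $\theta^*+\zeta\le\theta\le1$. This test identifies each of the two distributions with probability at least $0.65$, although the laws of the reads are within total variation $0.12$. That is a contradiction, and $\tau=A_1^2\gamma\varepsilon^2$ gives the stated bound. ∎

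## V. Extension to Two-Sided Bounds

Theorem 3 assumes that only the upper bound is active. A padding argument shows that no other choice of $l$ and $u$ is substantially easier than equal sizes.

**Theorem 4.** Let $k\ge10$, $\gamma>0$ and $\varepsilon\le\varepsilon_0$, and let $n$ exceed a suitable polynomial in $1/(\gamma\varepsilon)$. An algorithm that achieves ratio $1+\varepsilon$ with probability at least $2/3$ on every dataset must read $\Omega(k^3/(\varepsilon^4\log k))$ points.

*Proof.* Take a vertex $w$ of $W$. All but at most one of its coordinates lie in $\{a,b\}$, so $nw$ is integral. Some $k'\ge(k-1)/2$ coordinates share a value $\beta\in\{a,b\}$, and $k'\ge5$.

Start from a hard instance of Theorem 3 with $k'$ equal clusters and $k'\beta n\ge\gamma n$ points. For each remaining coordinate $w_i$, add $nw_i$ copies of a new point. Place the new points very far from each other and from the original instance.

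In a solution of ratio at most $2$, no cluster mixes these parts. Each new point has mass at most $U_1<L_2$, so it forms exactly one cluster. The other $k'$ clusters have total load $k'\beta$. Since $\beta$ is an endpoint of $[a,b]$, each of them has load exactly $\beta$.

It follows that the two instances have the same optimal total cost. The $k'$ centers nearest to the origin in a $(1+\varepsilon)$-approximation of the padded instance are then a $(1+\varepsilon)$-approximation of the original one. Theorem 3, with gap $1/k'$, completes the proof. ∎

## VI. Discussion

For $k\ge3$ and fixed proportions $l/n$ and $u/n$, a sample of constant size suffices exactly when $\gamma>0$. Tight constraints help because they force all good solutions to be close to each other (Lemma 1). Once the same mass can be divided into either $j$ or $j+1$ clusters, a single unread point can decide where a center belongs.

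Hard constraints also separate reading from storing. Equal-size clustering has summaries of size near-linear in $k$ [17], yet finding good centers requires reading nearly $k^3$ points.

Our results concern the centers. Writing down the partition still takes one flow computation on the full dataset, and the lower bounds apply to the centers as they are output, before any further pass over the data. Algorithm 1 takes time exponential in $k/\varepsilon$, and its constants have not been optimized.

Two quantitative questions remain. Our upper and lower bounds differ by a factor $\log k$ when only the upper size bound is active or when $\gamma=\Omega(1/k)$. For other size bounds with $0<\gamma\ll1/k$, they are only polynomially related.

## References

[1] R. K. Ahuja, T. L. Magnanti, and J. B. Orlin. *Network Flows: Theory, Algorithms, and Applications*. Prentice Hall, 1993.

[2] P. L. Bartlett, O. Bousquet, and S. Mendelson. Local Rademacher complexities. *Annals of Statistics*, 2005.

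[3] A. Bhattacharya, R. Jaiswal, and A. Kumar. Faster algorithms for the constrained k-means problem. arXiv:1504.02564, 2015.

[4] P. S. Bradley, K. P. Bennett, and A. Demiriz. Constrained k-means clustering. Technical report, Microsoft Research, 2000.

[5] V. Braverman, V. Cohen-Addad, S. H.-C. Jiang, R. Krauthgamer, C. Schwiegelshohn, M. B. Toftrup, and X. Wu. The power of uniform sampling for coresets. In *FOCS*, 2022.

[6] T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 2011.

[7] C. L. Canonne, A. Jain, G. Kamath, and J. Li. The price of tolerance in distribution testing. In *COLT*, 2022.

[8] A. Carmel and R. Krauthgamer. Coresets for k-means: When does uniform sampling suffice? arXiv:2610.31491, 2026.

[9] V. Cohen-Addad and J. Li. On the fixed-parameter tractability of capacitated clustering. In *ICALP*, 2019.

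[10] J. A. Cuesta-Albertos, A. Gordaliza, and C. Matrán. Trimmed k-means: An attempt to robustify quantizers. *Annals of Statistics*, 1997.

[11] H. Ding and J. Xu. A unified framework for clustering constrained data without locality property. In *SODA*, 2015.

[12] L. Huang, S. H.-C. Jiang, and J. Lou. The power of uniform sampling for k-median. In *ICML*, 2023.

[13] M. Inaba, N. Katoh, and H. Imai. Applications of weighted Voronoi diagrams and randomization to variance-based k-clustering. In *SoCG*, 1994.

[14] Y. Klochkov, A. Kroshnin, and N. Zhivotovskiy. Robust k-means clustering for distributions with two moments. *Annals of Statistics*, 2021.

[15] A. Meyerson, L. O'Callaghan, and S. Plotkin. A k-median algorithm with running time independent of data size. *Machine Learning*, 2004.

[16] L. Portales, E. Pauwels, and E. Cazelles. Sample complexity of optimal transport barycenters with discrete support. arXiv:2505.21274, 2025.

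[17] M. Prabhu, C. Schwiegelshohn, S. Shyam, and E. Waingarten. Coresets for capacitated clustering via dual concentration. arXiv:2611.09600, 2026.

[18] G. Valiant and P. Valiant. The power of linear estimators. In *FOCS*, 2011.

[19] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[20] Y. Xu, V. Chau, C. Wu, Y. Zhang, V. Zissimopoulos, and Y. Zou. Too much information kills information: A clustering perspective. arXiv:2009.07417, 2020.
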